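# A Short Proof of Convergence to a Convention in 2x2 Coordination Games with Incomplete Sampling

Claude

*Autonomous unpublished manuscript*

**Coordination Game G**

| | B plays 0 | B plays 1 |
|---|---|---|
| **A plays 0** | $a_{00}, b_{00}$ | $a_{01}, b_{01}$ |
| **A plays 1** | $a_{10}, b_{10}$ | $a_{11}, b_{11}$ |

Theorem 1 below is the main theorem of Holdahl (2022). The proof given here needs only the two observations in Lemma 1. Its idea is that consecutive memories have a sample in common, so a player cannot pass directly from being forced to play one action to being forced to play the other.

Throughout, $(0,0)$ and $(1,1)$ are strict Nash equilibria of $G$. Strictness is equivalent to Holdahl's assumption that the best response thresholds lie in $(0,1)$.

The process $P^{m,s,0}$ is adaptive learning with memory $m$, sample size $s\ge 1$ and no errors. The *record* of period $t$ is the pair of actions $x^t=(x_A^t,x_B^t)$, and the *state* after period $t$ is $h^t=(x^{t-m+1},\dots,x^t)$. In period $t+1$ the players independently each draw a *sample* of $s$ of these $m$ records, without replacement. Each then plays a best response to the frequencies of the opponent's actions in her sample. Every sample, and every best response to it, has positive probability. This defines a finite Markov chain. A *convention* is a state whose $m$ records are all $(0,0)$ or all $(1,1)$.

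The payoff advantage of an action $x$ over the other action is an affine function of the frequency with which the opponent plays $x$. It is negative at frequency 0 and positive at frequency 1, so it is increasing. Hence:

1. If the opponent plays $x$ throughout a sample, then $x$ is the unique best response to it.
2. If $x$ is a best response to a sample, then it is a best response to any sample in which the opponent plays $x$ at least as often.

Call an action *available* to a player in a state if it is her best response, or one of her best responses, to some sample from that state. These are exactly the actions she plays next with positive probability, and she always has at least one.

**Lemma 1.** Suppose $s<m$, and fix a player and two consecutive states $h^t$ and $h^{t+1}$.

(a) Some action is available to her in both states.

(b) If $x$ is available to her in $h^t$ and her opponent plays $x$ in period $t+1$, then $x$ is available to her in $h^{t+1}$.

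**Proof of Lemma 1.** (a) The two states share $m-1\ge s$ records. Take a best response to any $s$ of them.

(b) Take a sample from $h^t$ to which $x$ is a best response, and replace its oldest record by $x^{t+1}$. The result is a sample from $h^{t+1}$, because only the oldest record of $h^t$ is forgotten. The opponent plays $x$ in it at least as often as before, so (2) applies. $\square$

**Theorem 1.** Let $G$ be a 2x2 coordination game as above, and let $1\le s<m$. Whatever the initial state, with probability one $P^{m,s,0}$ reaches a convention and stays there forever.

**Proof of Theorem 1.**

*Finding an action available to both players*

In at least one of any $s+1$ consecutive states $h^t,\dots,h^{t+s}$ of the process, some action is available to both players.

Suppose not. There are only two actions, so in each of these states each player has exactly one available action. By Lemma 1(a), player B's available action is the same in all of them. Call it $x$. Then B plays $x$ in periods $t+1,\dots,t+s$. These $s$ records form a sample from $h^{t+s}$, so by (1) the action $x$ is also available to A in $h^{t+s}$. This is a contradiction.

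*Reaching a convention and locking in*

When an action $x$ is available to both players, they both play it with positive probability. If they do, it remains available to both by Lemma 1(b). So with positive probability they both play $x$ for $m$ periods in a row, which produces a convention. By (1), a convention is never left.

Thus from every state the process is in a convention $s+m$ periods later with positive probability. There are finitely many states, so these probabilities have a common lower bound $p>0$. The probability of not being locked into a convention after $n(s+m)$ periods is therefore at most $(1-p)^n$, which tends to zero. ■

**Note on the assumptions.** The condition $s<m$ is needed only for Lemma 1(a), and it cannot be dropped. When $s=m=1$, each player copies the opponent's last action, so $(0,1)$ and $(1,0)$ can alternate forever.

Strictness is needed only for locking in. If the two equilibria are allowed to be weak, (2) still holds, (1) holds without uniqueness, and the same proof shows that a convention is reached with probability one. The process may then leave it, as happens when all payoffs are equal.

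**Note on earlier work.** The model is due to Young (1993), as is the standard method of showing that an absorbing state can be reached from every state. Young (1998) proves the conclusion of Theorem 1 for $s\le m/2$. Holdahl (2022) extends it to all $s<m$. That result also appears in Holdahl and van den Nouweland (2024), which I cite from memory; the comparison below is with the 2022 manuscript.

Two ingredients come from Holdahl. Lemma 1(b) is the exchange of records behind his Lemma 1, reproved here. Lemma 1(a) grows out of his last subcase, in which one player reuses her previous sample.

The simplification is in the first step of the proof of Theorem 1. Holdahl prescribes the players' samples, defines a switching time for each player from her payoff threshold, verifies the best responses up to those times, and treats the three possible orderings of the times separately. Applying Lemma 1(a) to the sets of available actions removes the thresholds, the switching times and the cases. It also shows that an action available to both players appears within $s$ periods on every path of the process, whichever samples are drawn.
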